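\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.95cm,right=2.95cm,top=2.8cm,bottom=2.8cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ld}{\mathcal{L}^d}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Optimal estimates on the transport density]
{Optimal rearrangement and Lorentz estimates on the transport density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to dimensional constants, how large the distribution function of the transport density $\sigma$ in the Monge--Kantorovich problem can be, given bounds on the distribution functions of the source $f^+$ and of the target $f^-$. As a consequence, we find all the exponents for which $f^+\in L^{p_+,q_+}(\Omega)$ and $f^-\in L^{p_-,q_-}(\Omega)$ imply $\sigma\in L^{p,q}(\Omega)$, and all the symmetric spaces $X$ for which $f^\pm\in X$ implies $\sigma\in X$. In particular, the limit exponent in Santambrogio's estimate for data in two different Lebesgue spaces is optimal, and it is attained whenever it exceeds $d/(d-1)$.
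\end{abstract}
\maketitle

\section{Introduction}

Let $\Omega\subset\mathbb{R}^d$, $d\geq2$, be a compact convex set with non-empty interior and diameter $D$, and let $\mu,\nu$ be non-negative Borel measures on $\Omega$ with the same mass $M\in(0,\infty)$. Kantorovich's formulation of Monge's problem is
$$\mbox{(KP)}\qquad\min\left\{\int_{\Omega\times\Omega}|x-y|\dd\gamma:\ \gamma\in\Pi(\mu,\nu)\right\},$$
where $\Pi(\mu,\nu)$ is the set of \emph{transport plans}, the non-negative measures on $\Omega\times\Omega$ with marginals $\mu$ and $\nu$. By duality, a plan $\gamma$ is optimal if and only if there is a $1$-Lipschitz function $u$, a \emph{Kantorovich potential}, such that
\begin{equation}\label{eq:dual}
u(x)-u(y)=|x-y|\qquad\mbox{for $\gamma$-a.e. }(x,y)
\end{equation}
(see \cite{Book}). To any plan $\gamma$ one associates the measure
\begin{equation}\label{eq:sigma}
\sigma^\gamma(E)=\int_{\Omega\times\Omega}\mathcal{H}^1(E\cap[x,y])\dd\gamma(x,y).
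\end{equation}
When $\gamma$ is optimal, $\sigma=\sigma^\gamma$ is called the \emph{transport density}. It is the coefficient in the equation $-\nabla\cdot(\sigma\nabla u)=\mu-\nu$ of Evans and Gangbo \cite{EG}, and it is the modulus of the minimal flow in Beckmann's problem \cite{Beck}, so that all the results below are also results on that flow. If one of the two measures is absolutely continuous, then $\sigma$ is the same for all optimal plans and is absolutely continuous too \cite{Amb,FM,San}. We identify it with its density.

The summability of $\sigma$ has been studied by several authors. Write $f^+,f^-$ for the densities of $\mu,\nu$, and $p'$ for the conjugate exponent of $p$. By the works of De Pascale, Evans and Pratelli \cite{DP1,DEP,DP2} and of Santambrogio \cite{San}, $\sigma$ is in $L^p(\Omega)$ whenever both $f^\pm$ are. Dweik \cite{Dw} extended this to Lorentz spaces:
\begin{equation}\label{eq:Dweik}
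f^+,f^-\in L^{p,q}(\Omega)\ \Rightarrow\ \sigma\in L^{p,q}(\Omega),\qquad 1<p<\infty,\ \ 1\leq q\leq\infty.
\end{equation}
For $p<d'=d/(d-1)$, both results need the assumption on one measure only \cite{San,Dw}. Data with different summability are considered in \cite{San}: if $p_+>d'$ and $p_+>p_->1$, then
\begin{equation}\label{eq:San}
f^\pm\in L^{p_\pm}(\Omega)\ \Rightarrow\ \sigma\in L^p(\Omega)\quad\mbox{for all }p<r:=\frac{d\,p_-(p_+-1)}{d(p_+-1)-(p_+-p_-)}.
\end{equation}
To our knowledge, neither the case $p=r$ nor the optimality of $r$ has been settled.

Our goal is to solve the summability problem for all rearrangement-invariant conditions at once. We write $|E|$ for the Lebesgue measure of $E$, $h^*$ for the decreasing rearrangement of $h$, and $h^{**}(t)=\frac1t\int_0^th^*$. Call a pair $(\mu,\nu)$ as above \emph{admissible} if $\mu=f^+\cdot\Ld$. The target $\nu=f^-\cdot\Ld+\nu^s$ may have a singular part. We take $f^\pm$ Borel, with $f^-=+\infty$ on a negligible set that carries $\nu^s$. The relevant quantities turn out to be the rearrangements of $f^\pm$ with respect to \emph{mass} instead of volume: for $0<m<M$,
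\begin{equation}\label{eq:profiles}
\begin{aligned}
a^+(m)&=\inf\{\lambda\geq0:\mu(\{f^+>\lambda\})\leq m\}\in(0,\infty),\\
a^-(m)&=\inf\{\lambda\geq0:\nu(\{f^->\lambda\})\leq m\}\in(0,\infty].
\end{aligned}
\end{equation}
Put $\alpha=\min\{a^+,a^-\}$ and $\beta=\max\{a^+,a^-\}$, and define a function of two variables by
\begin{equation}\label{eq:S}
S(m,v)=\alpha(m)^{1/d}\,\min\Big\{\beta(m),\frac1v\Big\}^{1/d'},\qquad 0<m<M,\quad 0<v<\frac1{\alpha(m)}.
\end{equation}
Its rearrangement is taken with respect to $\mathrm{d}m\dd v$. Finally, an admissible pair $(\tilde\mu,\tilde\nu)$ is \emph{dominated} by $(\mu,\nu)$ if $(\tilde f^\pm)^*\leq(f^\pm)^*$ and $\tilde\nu^s(\Omega)\leq\nu^s(\Omega)$.

\begin{theorem}\label{thm:main}
Let $(\mu,\nu)$ be admissible.
\begin{enumerate}
\item[(i)] The transport density $\tilde\sigma$ of any pair dominated by $(\mu,\nu)$, and in particular that of $(\mu,\nu)$ itself, satisfies
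$$\tilde\sigma^{**}(t)\leq4D\,S^{**}(t)\qquad\mbox{for all }t>0.$$
\item[(ii)] For every $h\in L^1(\Omega)$ with $h^{**}\leq S^{**}$, there is a pair dominated by $(\mu,\nu)$ whose transport density satisfies
$$\tilde\sigma^*(ct)\geq cD\,h^*(t)\qquad\mbox{for all }t>0,$$
where $c>0$ depends only on $d$.
\end{enumerate}
\end{theorem}

This gives a necessary and sufficient condition on three symmetric spaces $X^+,X^-,Z$ for the implication
\begin{equation}\label{eq:impl}
f^+\in X^+,\ \ f^-\in X^-\ \Rightarrow\ \sigma\in Z
\end{equation}
to hold for all non-negative densities of equal mass (Corollary \ref{cor:sym}). It also shows that $L^{p,q}$ can be replaced in \eqref{eq:Dweik} by any rearrangement-invariant Banach function space, with a constant that depends neither on the space nor on the dimension.

For Lorentz spaces we make the condition explicit. We consider all the non-trivial Lorentz spaces contained in $L^1(\Omega)$; they are totally ordered by inclusion (see Section \ref{sec:app}). Exchanging $\mu$ and $\nu$ does not change $\sigma$, so we may assume $X^+\subset X^-$.

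\begin{theorem}\label{thm:lorentz}
Let $X^\pm=L^{p_\pm,q_\pm}(\Omega)$ with $X^+\subset X^-$, and let $Z=L^{p,q}(\Omega)$. The following cases are exhaustive, and in each of them \eqref{eq:impl} holds if and only if $Z$ satisfies the stated condition.
\begin{enumerate}
\item[(a)] If $p_+=1$: \ $Z=L^1$.
\item[(b)] If $1<p_+<d'$, or if $p_+=d'$ and $X^+=X^-$: \ $Z\supset X^+$.
\item[(c)] If $p_+>d'$ and $p_->1$: \ $Z\supset L^{r,s}$, where
$$\theta=\frac{p_+'}{d},\qquad\frac1r=\frac\theta{p_+}+\frac{1-\theta}{p_-},\qquad\frac1s=\frac\theta{q_+}+\frac{1-\theta}{q_-}.$$
\item[(d)] If $p_+=p_-=d'$ and $q_+<q_-$: \ $Z\supsetneq X^+$.
\item[(e)] If $p_+>d'$ and $p_-=1$, or if $p_+=d'>p_-$ and $q_+\leq d'$: \ $Z\supset L^{d',\infty}$.
\item[(f)] If $p_+=d'>p_-$ and $q_+>d'$: \ $p<d'$.
\end{enumerate}
\end{theorem}

The number $r$ in (c) is the one in \eqref{eq:San}, and $s=r$ when $q_\pm=p_\pm$. Hence \eqref{eq:San} holds for $p=r$ and fails for every $p>r$. The implication \eqref{eq:Dweik} is the case $X^+=X^-$. By (c), a better second index for just one of the two densities already improves its conclusion.

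The proofs in \cite{San,Dw} estimate the norm of each displacement interpolant and then integrate in time, and this integral diverges at the critical exponents. We cut the optimal plan instead, according to the values of $f^\pm$ at the two ends of each segment, and apply a different endpoint estimate to each piece. This is in the spirit of real interpolation; interpolation was first applied to transport densities in \cite{DP2}. Section \ref{sec:upper} contains the upper bound, Section \ref{sec:lower} the lower bound, and Section \ref{sec:lor} the proof of Theorem \ref{thm:lorentz}.

\section{Rearrangement estimates on the transport density}\label{sec:upper}

We shall use two standard facts. First, by \eqref{eq:dual}, any restriction of an optimal plan is optimal between its own marginals. Second, the map $\gamma\mapsto\sigma^\gamma$ is additive and weakly continuous, because
\begin{equation}\label{eq:weak}
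\int_\Omega\varphi\dd\sigma^\gamma=\int_{\Omega\times\Omega}\int_0^1\varphi((1-t)x+ty)\,|x-y|\dd t\dd\gamma(x,y),\qquad\varphi\in C(\Omega).
\end{equation}
We begin with the critical exponent $d'$. As in \cite{San,Dw}, the target is first taken to be atomic.

\begin{proposition}\label{prop:weak}
If $\mu=f^+\cdot\Ld$ with $f^+\in L^{d'}(\Omega)$ and $\nu$ is arbitrary, then
\begin{equation}\label{eq:weaktype}
\sigma(E)\leq D\,|E|^{1/d}\,\|f^+\|_{L^{d'}}\qquad\mbox{for every Borel set }E\subset\mathbb{R}^d.
\end{equation}
In particular, $\sigma\in L^{d',\infty}(\Omega)$.
\end{proposition}

\begin{proof}
Suppose that $\nu$ is concentrated on distinct points $y_1,\dots,y_n$. Let $\gamma$ be optimal, let $u$ be a Kantorovich potential, and set
$$\Omega_i=\{x\in\Omega:u(x)=u(y_i)+|x-y_i|\}.$$
Then $\gamma=\sum_i\mu_i\otimes\delta_{y_i}$, where $\mu_i\leq\mu$ is concentrated on $\Omega_i$. For $i\neq j$, the set $\Omega_i\cap\Omega_j$ lies in a level set of $|x-y_i|-|x-y_j|$, which is negligible since $d\geq2$. As $u$ is $1$-Lipschitz, the compact set $\Omega_i$ is star-shaped about $y_i$:
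$$\Omega_i=\{y_i+\rho\omega:\ \omega\in\mathbb{S}^{d-1},\ 0\leq\rho\leq L_i(\omega)\},\qquad L_i\leq D.$$
Let $\ell_i(\omega)$ be the length of $\{\rho\in[0,L_i(\omega)]:y_i+\rho\omega\in E\}$, and put
$$e_i(\omega)=\int_0^{L_i(\omega)}\one_E(y_i+\rho\omega)\rho^{d-1}\dd\rho,\qquad
F_i(\omega)=\int_0^{L_i(\omega)}f^+(y_i+\rho\omega)^{d'}\rho^{d-1}\dd\rho.$$
The weight $\rho^{d-1}$ is increasing, so $e_i\geq\ell_i^d/d$. Using \eqref{eq:sigma} and then H\"older's inequality twice, we get
\begin{align*}
\sigma(E)&\leq\sum_i\int_{\mathbb{S}^{d-1}}\ell_i(\omega)\int_0^{L_i(\omega)}f^+(y_i+\rho\omega)\rho^{d-1}\dd\rho\dd\omega\\
&\leq\sum_i\int_{\mathbb{S}^{d-1}}(d\,e_i)^{1/d}\Big(\frac{D^d}d\Big)^{1/d}F_i^{1/d'}\dd\omega
\leq D\Big(\sum_i|E\cap\Omega_i|\Big)^{1/d}\Big(\sum_i\int_{\Omega_i}(f^+)^{d'}\Big)^{1/d'}.
\end{align*}
This gives \eqref{eq:weaktype}.

For a general $\nu$, take finitely atomic measures $\nu_n\rightharpoonup\nu$ of mass $M$, and optimal plans $\gamma_n\in\Pi(\mu,\nu_n)$. A subsequence converges weakly to an optimal plan in $\Pi(\mu,\nu)$ (see \cite[Lemma 2.2]{Dw}), and along it $\sigma^{\gamma_n}\rightharpoonup\sigma$. So \eqref{eq:weaktype} holds for open sets, and for Borel sets by outer regularity.
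\end{proof}

\begin{remark}
The constant $1$ in \eqref{eq:weaktype} is the best possible, in every dimension. Let $\Omega$ be a circular sector of the unit ball with half-angle $\pi/6$, so that $D=1$. Take $f^+=1$, $\nu=|\Omega|\delta_0$ and $E=\Omega\cap B(0,\varepsilon)$. Then $\sigma(E)\geq\varepsilon(1-\varepsilon^d)|\Omega|$, while the right-hand side of \eqref{eq:weaktype} is $\varepsilon|\Omega|$.
\end{remark}

The second endpoint concerns bounded densities. For $a,b\in(0,\infty]$ and $\lambda>0$, set
$$G(a,b)=\min\{a,b\}^{1/d}\max\{a,b\}^{1/d'},\qquad k_\lambda(a)=\min\{1,a/\lambda\}^{1/(d-1)}.$$
These functions are non-decreasing in $a$ and $b$. The next proof combines McCann's concavity argument \cite{McC} with the approximation by strictly convex costs used in \cite{Dw}.

\begin{proposition}\label{prop:bounded}
If $\mu\leq a\,\Ld$ and $\nu\leq b\,\Ld$ with $a,b\in(0,\infty)$, then $\sigma\leq D\,G(a,b)$ a.e.
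\end{proposition}

\begin{proof}
Let $\gamma_\varepsilon$ be optimal for the cost $|x-y|^{1+\varepsilon}$, $\varepsilon>0$. We recall the following from \cite[Theorems 6.2.4 and 6.2.7, and the proof of Proposition 9.3.9]{AGS}. The plan $\gamma_\varepsilon$ is induced by a map $T$, which has $\mu$-a.e. an approximate differential $\nabla T$, diagonalizable with positive eigenvalues. For $t\in[0,1]$, the image of $\mu$ under $T_t=(1-t)\mathrm{Id}+tT$ has a density $f_t$, and
$$f_t(T_t(x))\,J_t(x)=f^+(x)\quad\mbox{for $\mu$-a.e. }x,\qquad\mbox{where }J_t=\det((1-t)I+t\nabla T).$$
The geometric mean is concave, so $J_t^{1/d}\geq(1-t)+tJ_1^{1/d}$. Dividing by $(f^+)^{1/d}$, and recalling that $f_1=f^-$, we find $f_t\leq((1-t)a^{-1/d}+tb^{-1/d})^{-d}$ a.e. By \eqref{eq:weak},
$$\sigma^{\gamma_\varepsilon}\leq D\int_0^1\frac{\mathrm{d}t}{((1-t)a^{-1/d}+tb^{-1/d})^d}=\frac D{d-1}\sum_{i=1}^{d-1}a^{i/d}b^{1-i/d}\leq D\,G(a,b).$$
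As $\varepsilon\to0$ the costs converge uniformly, so a subsequence of $\gamma_\varepsilon$ converges weakly to an optimal plan for (KP). The bound passes to the limit.
\end{proof}

Now let $(\mu,\nu)$ be any admissible pair. The functions $a^\pm$ of \eqref{eq:profiles} are non-increasing. Under the Lebesgue measure on $(0,M)$, $a^+$ has the law of $f^+$ under $\mu$, and $a^-$ has the law of $f^-$ under $\nu$. Therefore
\begin{equation}\label{eq:law}
|\{f^\pm>\lambda\}|=\int_{\{a^\pm>\lambda\}}\frac{\mathrm{d}m}{a^\pm(m)}\quad(\lambda\geq0),\qquad\nu^s(\Omega)=|\{a^-=\infty\}|.
\end{equation}
Define
\begin{equation}\label{eq:K}
K(\lambda)=\int_{\{G(a^+,a^-)>\lambda\}}k_\lambda(\alpha(m))\dd m,\qquad\lambda>0.
\end{equation}

\begin{proposition}\label{prop:K}
For every $\lambda>0$ and every Borel set $E\subset\Omega$,
\begin{equation}\label{eq:key}
\sigma(E)\leq2D\big(\lambda|E|+K(\lambda)\big).
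\end{equation}
Consequently,
\begin{equation}\label{eq:distr}
|\{\sigma>4D\lambda\}|\leq K(\lambda)/\lambda.
\end{equation}
\end{proposition}

\begin{proof}
The sets $I=\{G(a^+,a^-)>\lambda\}$, $\{a^+>\lambda\}$ and $\{a^->\lambda\}$ are initial intervals of $(0,M)$, possibly empty. The first lies in the union of the other two, hence in one of them. Let $m_\lambda=|I|$, and suppose first that $a^->\lambda$ on $I$. Then $k_\lambda(\alpha)=k_\lambda(a^+)$ on $I$, so
\begin{equation}\label{eq:Kplus}
K(\lambda)=\int_0^{m_\lambda}k_\lambda(a^+).
\end{equation}
Let $\gamma$ be an optimal plan. If $m_\lambda<M$, pick $m\in(m_\lambda,M)$ and let $\gamma_0$ be the restriction of $\gamma$ to
$$\{(x,y):f^+(x)\leq a^+(m),\ f^-(y)\leq a^-(m)\}.$$
Since $G(a^+(m),a^-(m))\leq\lambda$, both numbers $a^\pm(m)$ are finite. The marginals of $\gamma_0$ are bounded by $a^\pm(m)\Ld$, and Proposition \ref{prop:bounded} gives
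\begin{equation}\label{eq:g0}
\sigma^{\gamma_0}(E)\leq D\lambda|E|.
\end{equation}
If $m_\lambda=M$, take $m=M$ and $\gamma_0=0$. In both cases $\gamma-\gamma_0$ has mass at most $2m$, by \eqref{eq:profiles}. Its first marginal is therefore $w\cdot\mu$, with $0\leq w\leq1$ and $\int w\dd\mu\leq2m$.

Write $\gamma-\gamma_0=\gamma_1+\gamma_2$, where $\gamma_1$ is the restriction to $\{f^+(x)>\lambda\}$. By \eqref{eq:sigma},
\begin{equation}\label{eq:g1}
\sigma^{\gamma_1}(E)\leq D\int_{\{f^+>\lambda\}}w\dd\mu=D\int_{\{f^+>\lambda\}}w\,k_\lambda(f^+)\dd\mu.
\end{equation}
The first marginal of $\gamma_2$ has density $\phi=wf^+\one_{\{f^+\leq\lambda\}}$, and
$$\int\phi^{d'}\leq\int\phi\,(f^+)^{1/(d-1)}=\lambda^{1/(d-1)}A,\qquad A:=\int_{\{f^+\leq\lambda\}}w\,k_\lambda(f^+)\dd\mu.$$
By Proposition \ref{prop:weak},
\begin{equation}\label{eq:g2}
\sigma^{\gamma_2}(E)\leq D(\lambda|E|)^{1/d}A^{1/d'}\leq D(\lambda|E|+A).
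\end{equation}
Finally,
$$\int w\,k_\lambda(f^+)\dd\mu\leq\int_0^\infty\min\big\{2m,\ \mu(\{k_\lambda(f^+)>z\})\big\}\dd z\leq2\int_0^mk_\lambda(a^+).$$
We add \eqref{eq:g0}, \eqref{eq:g1} and \eqref{eq:g2}, and let $m\downarrow m_\lambda$ if $m_\lambda<M$. In view of \eqref{eq:Kplus}, this proves \eqref{eq:key}.

If instead $a^+>\lambda$ on $I$, we argue in the same way with the second marginal of $\gamma-\gamma_0$, splitting according to whether $f^-(y)>\lambda$. The singular part of $\nu$ causes no difficulty, since it does not charge $\{f^-\leq\lambda\}$. To get \eqref{eq:distr}, take $E=\{\sigma>4D\lambda\}$ in \eqref{eq:key}.
\end{proof}

It remains to compare $K$ with $S$. For $0<a\leq b\leq\infty$, $a<\infty$, let $S_{a,b}(v)=a^{1/d}\min\{b,1/v\}^{1/d'}$ on $(0,1/a)$. Its distribution function is
\begin{equation}\label{eq:V}
V_\lambda(a,b):=|\{S_{a,b}>\lambda\}|=\frac1a\min\Big\{1,\frac a\lambda\Big\}^{d'}\one_{\{G(a,b)>\lambda\}}.
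\end{equation}

\begin{lemma}\label{lem:KS}
For every $\lambda>0$,
$$K(\lambda)\leq\iint_{\{S>\lambda\}}S\leq d\,K(\lambda)\qquad\mbox{and}\qquad K(\lambda)\leq|\{\alpha>\lambda\}|+\lambda|\{S>\lambda\}|.$$
\end{lemma}

\begin{proof}
Fix $m$, and put $a=\alpha(m)$, $b=\beta(m)$. If $G(a,b)\leq\lambda$, this $m$ contributes to none of the terms, so assume $G(a,b)>\lambda$. We have $a\leq S_{a,b}(v)\leq a^{1/d}v^{-1/d'}$. If $a>\lambda$, then $k_\lambda(a)=1$, the set $\{S_{a,b}>\lambda\}$ is $(0,1/a)$, and the integral of $S_{a,b}$ over it lies in $[1,d]$. If $a\leq\lambda$, this set is $(0,V)$ with $\lambda V=k_\lambda(a)$, and the integral lies in $[\lambda V,d\lambda V]$. Now integrate in $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
For a dominated pair, $\tilde\mu(\{\tilde f^+>\lambda\})\leq\mu(\{f^+>\lambda\})$ and $\tilde\nu(\{\tilde f^->\lambda\})\leq\nu(\{f^->\lambda\})$ for all $\lambda\geq0$. Hence $\tilde M\leq M$, $\tilde a^\pm\leq a^\pm$ and $\tilde K\leq K$. Let $|E|\leq t$ and $\lambda>S^*(t)$. Then $|\{S>\lambda\}|\leq t$, so $K(\lambda)\leq tS^{**}(t)$ by Lemma \ref{lem:KS}. We apply \eqref{eq:key} to $\tilde\sigma$ and let $\lambda\downarrow S^*(t)$. This gives $\tilde\sigma(E)\leq4DtS^{**}(t)$, and we take the supremum over $E$.
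\end{proof}

\section{Optimality of the estimates}\label{sec:lower}

All our examples come from one construction, in which the mass moves radially inside disjoint thin cones. The distance to a set of points also serves as a Kantorovich potential in \cite{DS1}, and countably many independent transports are superposed in a counterexample of \cite{DS2}.

\begin{proposition}\label{prop:cones}
There is $c_0=c_0(d)\in(0,1)$ with the following property. Let $(m_j,\tau_j,a_j^+,a_j^-)_j$ be a finite or countable family with $m_j,\tau_j,a_j^+\in(0,\infty)$, $a_j^-\in(0,\infty]$, and
$$\tau_j\leq\min\{a_j^+,a_j^-\},\qquad\sum_jm_j<\infty,\qquad\sum_j\frac{m_j}{\tau_j}\leq c_0|\Omega|.$$
Then there is an admissible pair of the form
$$\mu=\sum_ja_j^+\one_{E_j^+}\cdot\Ld,\qquad\nu=\sum_{a_j^-<\infty}a_j^-\one_{E_j^-}\cdot\Ld+\sum_{a_j^-=\infty}m_j\delta_{z_j},$$
where the sets $E_j^\pm$ are pairwise disjoint and $|E_j^\pm|=m_j/a_j^\pm$, such that
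\begin{equation}\label{eq:cones}
|\{\sigma>c_0D\lambda\}|\geq\frac12\sum_jm_j\,V_\lambda\big(\tau_j,\max\{a_j^+,a_j^-\}\big)\qquad\mbox{for all }\lambda>0.
\end{equation}
\end{proposition}

\begin{proof}
\emph{The cones.} By John's theorem \cite{John}, $\Omega$ contains an ellipsoid whose concentric dilate of ratio $d$ contains $\Omega$. Hence, in suitable orthonormal coordinates, $\Omega$ contains a box $R=\prod_i[0,l_i]$, with $l_d=\max_il_i$, and is contained in a translate of $d^{3/2}R$. Put $l=(l_1,\dots,l_d)$ and
$$Q^+=\tfrac14R,\qquad Q^-=\tfrac34l+\tfrac14R,\qquad H=\tfrac14l_d.$$
We have $|Q^\pm|\geq4^{-d}d^{-3d/2}|\Omega|$ and $H\geq D/(4d^2)$. So we can fix $c_0(d)\in(0,1)$ such that $4dc_0|\Omega|\leq|Q^\pm|$ and $4dc_0D\leq H$.

Assign $j$ to $Q^+$ if $a_j^+\leq a_j^-$, and to $Q^-$ otherwise. Cutting the two boxes by hyperplanes $\{x_1=\mathrm{const}\}$, we give each $j$ a slab of its box, of volume $4dm_j/\tau_j$, in such a way that the slabs have disjoint interiors. Let $\delta_j$ be the width of the $j$-th slab in the direction $x_1$, and let $z_j$ be the center of its bottom face, the direction $x_d$ being vertical. Let $z_j+B_j$ be the part of its top face where $|x_1-(z_j)_1|\leq\delta_j/4$. The cone
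$$C_j=\{z_j+\rho\xi:\ \xi\in B_j,\ 0\leq\rho\leq1\}$$
has height $H$ and volume $2m_j/\tau_j$.

Let $Z^\pm$ be the set of the vertices $z_j$ lying in $Q^\pm$. The points of $Z^\pm$ differ only in their first coordinate. If $x\in C_j$, then $|x_1-(z_j)_1|\leq\delta_j/4\leq|x_1-(z_i)_1|$ for every other vertex $z_i$ in the same box. Hence $\dist(x,Z^\pm)=|x-z_j|$ on $C_j\subset Q^\pm$. Define $u=\pm\dist(\cdot,Z^\pm)$ on $Q^\pm$, or $u=0$ there if $Z^\pm$ is empty. Since $|u|\leq|l|/4$ and $\dist(Q^+,Q^-)=|l|/2$, the function $u$ is $1$-Lipschitz on $Q^+\cup Q^-$. We extend it to a $1$-Lipschitz function on $\Omega$.

\emph{The plan.} Fix $j$ and drop it from the notation. Let $a\leq b$ be the numbers $a^\pm$ in increasing order. On $C$ we use the coordinates $(\xi,w)$, where $w=\rho^d$, so that
$$\mathrm{d}x=H\rho^{d-1}\dd\rho\dd\xi=\frac Hd\dd w\dd\xi.$$
Put $w_1=\tau/(2b)$ and $w_2=1-\tau/(2a)$, so that $w_1\leq\frac12\leq w_2$. Endow $B\times(0,1)$ with the measure $\frac{H\tau}{2d}\dd\xi\dd\eta$, whose mass is $\tau|C|/2=m$. To each $(\xi,\eta)$ we associate the inner point $(\xi,\eta w_1)$ and the outer point $(\xi,w_2+\eta(1-w_2))$. The outer points are distributed with density $a$ on $\{w>w_2\}$. The inner points are distributed with density $b$ on $\{w<w_1\}$ if $b<\infty$, and as $m\delta_z$ if $b=\infty$.

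If $C\subset Q^+$, we send each outer point to the corresponding inner point; if $C\subset Q^-$, we do the opposite. Summing over $j$, we obtain a plan whose marginals have the required form. It satisfies \eqref{eq:dual}, so it is optimal.

\emph{The transport density.} If $w_1/2<w<1/2$, the point $(\xi,w)$ lies on the segment labelled $(\xi,\eta)$ for every $\eta<1/2$. The length element on these segments is $|\xi|\dd\rho\geq H\dd\rho$. So, for a Borel set $E\subset C\cap\{w_1/2<w<1/2\}$,
$$\sigma(E)\geq\frac{H\tau}{4d}\int_B\int_0^1\one_E(z+\rho\xi)\,H\dd\rho\dd\xi=\frac{H\tau}{4d}\int_Ew^{-1/d'}\dd x.$$
For $0<v<1/\tau$, the number $w=\frac\tau4(v+\frac1b)$ belongs to $(w_1/2,1/2)$, and $w\leq\tau\max\{v,1/b\}$. Almost everywhere in the part of $C$ described by these values of $w$, we thus have
$$\sigma\geq\frac H{4d}\,\tau w^{-1/d'}\geq c_0D\,S_{\tau,b}(v).$$
In the variable $v$, the volume element is $|C|\dd w=\frac m2\dd v$. Summing over $j$ gives \eqref{eq:cones}.
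\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
We may assume $h\geq0$. For $k\in\mathbb{Z}$, put
$$n_k=2^k|\{2^k<h\leq2^{k+1}\}|,\qquad N_k=\int_{\{h>2^k\}}h\ \geq\ \sum_{i\geq k}n_i.$$
With $t=|\{h>2^k\}|$, the assumption on $h$ gives $N_k\leq\int_0^tS^*\leq2^{k-1}t+\iint_{\{S>2^{k-1}\}}S$. Since $2^{k-1}t\leq N_k/2$, Lemma \ref{lem:KS} yields
$$N_k\leq2d\,|\{\alpha>2^{k-1}\}|+d\,2^k|\{S>2^{k-1}\}|.$$
Let $\mathcal{N}$ be the set of those $k$ for which $N_k\leq4d\,|\{\alpha>2^{k-1}\}|$. If $k\notin\mathcal{N}$, the last inequality gives
$$|\{h>2^k\}|\leq2^{-k}N_k\leq2d\,|\{S>2^{k-1}\}|.$$
Given $i\in\mathbb{Z}$, we apply this to the smallest $k\geq i$ outside $\mathcal{N}$, if there is one, and obtain
\begin{equation}\label{eq:hsplit}
|\{h>2^i\}|\leq2d\,|\{S>2^{i-1}\}|+\sum_{k\in\mathcal{N},\,k\geq i}2^{-k}n_k.
\end{equation}
Set $t_k=\frac1{4d}\sum_{i\geq k}n_i$ and $I_k=(t_{k+1},t_k)$. These intervals are disjoint, and $|I_k|=n_k/(4d)$. If $k\in\mathcal{N}$, then $t_k\leq|\{\alpha>2^{k-1}\}|$, so $I_k\subset(0,M)$ and $\alpha>2^{k-1}$ on $I_k$.

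Let $\hat a^\pm$ be $a^\pm$ rounded down to an integer power of $2$, the value $\infty$ being left unchanged. Let $\hat\alpha$ and $\hat\beta$ be their minimum and maximum. Up to a null set, $(0,M)$ is a countable disjoint union of intervals $J$ of positive length on which these functions take constant values $\hat a_J^\pm,\hat\alpha_J,\hat\beta_J$. Put $\kappa=c_0/5$. We apply Proposition \ref{prop:cones} to the union of the two families
\begin{align*}
&\big(\kappa|J|,\ \hat\alpha_J,\ \hat a_J^+,\ \hat a_J^-\big)&&\mbox{for all }J,\\
&\big(\kappa|J\cap I_k|,\ 2^{k-1},\ \hat a_J^+,\ \hat a_J^-\big)&&\mbox{for all $J$ and $k\in\mathcal{N}$ with }|J\cap I_k|>0.
\end{align*}
Its hypotheses hold. Indeed, $2^{k-1}\leq\hat\alpha_J$ in the second family, the total mass is at most $2\kappa M$, and, by \eqref{eq:law},
$$\sum_j\frac{m_j}{\tau_j}\leq\kappa\Big(2\int_0^M\Big(\frac1{a^+}+\frac1{a^-}\Big)\dd m+\frac1{2d}\sum_k2^{-k}n_k\Big)\leq5\kappa|\Omega|.$$
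The resulting pair $(\tilde\mu,\tilde\nu)$ is dominated by $(\mu,\nu)$, because \eqref{eq:law} gives
$$|\{\tilde f^\pm>\lambda\}|\leq2\kappa\int_{\{\hat a^\pm>\lambda\}}\frac{\mathrm{d}m}{\hat a^\pm}\leq4\kappa|\{f^\pm>\lambda\}|,\qquad\tilde\nu^s(\Omega)\leq2\kappa\,\nu^s(\Omega).$$

Now use \eqref{eq:cones} with $\lambda=2^{i-2}$. We have $S_{\alpha,\beta}\leq2S_{\hat\alpha,\hat\beta}$ on $(0,1/\alpha)\subset(0,1/\hat\alpha)$, so the first family contributes at least $\frac\kappa2|\{S>2^{i-1}\}|$. Since $V_\lambda(\tau,b)=1/\tau$ for $\tau>\lambda$, the second contributes at least $\frac\kappa{4d}\sum_{k\in\mathcal{N},\,k\geq i}2^{-k}n_k$. By \eqref{eq:hsplit},
$$|\{\tilde\sigma>c_0D2^{i-2}\}|\geq\frac\kappa{4d}\,|\{h>2^i\}|\qquad\mbox{for all }i\in\mathbb{Z}.$$
With $c=\kappa/(4d)\leq c_0/8$, it follows that $|\{\tilde\sigma>cD\lambda\}|\geq c\,|\{h>\lambda\}|$ for all $\lambda>0$. This is equivalent to the assertion.
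\end{proof}

We call a linear space $X\subset L^1(\Omega)$ \emph{symmetric} if $f\in X$ and $g^*\leq f^*$ imply $g\in X$. No norm is needed.

\begin{corollary}\label{cor:sym}
Let $X^+,X^-,Z,X$ be symmetric spaces.
\begin{enumerate}
\item[(i)] The implication \eqref{eq:impl} holds if and only if, for all non-negative $f^\pm\in X^\pm$ of equal positive mass, $Z$ contains every $h\in L^1(\Omega)$ with $h^{**}\leq S^{**}$. In that case $Z\supset X^+\cap X^-$.
\item[(ii)] The implication $f^\pm\in X\Rightarrow\sigma\in X$ holds if and only if $f\in X$ and $h^{**}\leq f^{**}$ imply $h\in X$.
\item[(iii)] If $X$ is a rearrangement-invariant Banach function space, then, for all densities $f^\pm\in X$,
$$\|\sigma\|_X\leq4D\,\|\max\{f^+,f^-\}\|_X.$$
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that $g\in Z$ and $h^*(t)\leq Cg^*(ct)$ for all $t$. Take an integer $n\geq1/c$ and divide $\Omega$ into $n$ sets of equal measure. On each of them place a function with rearrangement $h^*(nt)\leq Cg^*(t)$. The sum of these functions lies in $Z$ and has rearrangement $h^*$, so $h\in Z$. Thus the equivalence in (i) follows from Theorem \ref{thm:main}.

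If $\mu=\nu=f\cdot\Ld$, then $S(m,v)=a^+(m)$, and $S^*=f^*$ by \eqref{eq:law}. This gives the last claim in (i) and the necessity in (ii). Any pair of densities is dominated by the pair $(f,f)$ with $f=\max\{f^+,f^-\}$, so $\sigma^{**}\leq4Df^{**}$. This gives the sufficiency in (ii). It also gives (iii), since $h^{**}\leq f^{**}$ implies $\|h\|_X\leq\|f\|_X$ in such spaces \cite[Chapter 2, Section 4]{BS}.
\end{proof}

\section{The optimal $L^{p,q}$ estimates}\label{sec:lor}

We now prove Theorem \ref{thm:lorentz}, with the help of two elementary lemmas from Section \ref{sec:app}. In the upper bounds, $C$ depends only on $d$ and on the exponents.

\begin{proposition}\label{prop:suff}
The conditions in Theorem \ref{thm:lorentz} are sufficient. In case \textup{(c)}, moreover,
\begin{equation}\label{eq:mixed}
\|\sigma\|_{L^{r,s}}\leq CD\Big(\|f^+\|_{L^{r,s}}+\|f^+\|_{L^{p_+,q_+}}^\theta\|f^-\|_{L^{p_-,q_-}}^{1-\theta}\Big).
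\end{equation}
\end{proposition}

\begin{proof}
For $1<p<\infty$ and a function $F\geq0$ on $(0,\infty)$, set
$$[F]_{p,q}=\big\|(\lambda^{p-1}F(\lambda))^{1/p}\big\|_{L^q(\mathrm{d}\lambda/\lambda)}.$$
By \eqref{eq:distr}, $\|\sigma\|_{L^{p,q}}\leq CD[K]_{p,q}$. Let $m_j=2^{-j}M$ for $j\geq1$. If $f^\pm\in L^{p,q}$, Lemma \ref{lem:env} gives a lacunary sequence $(b_j)$ such that $a^\pm\leq b_j$ on $[m_j,2m_j)$, and such that $x_j=m_j^{1/p}b_j^{1/p'}$ satisfies $\|x\|_{\ell^q}\leq C\|f^\pm\|_{L^{p,q}}$. For $F^\pm(\lambda)=|\{a^\pm>\lambda\}|$ we then have
$$\lambda^{p-1}F^\pm(\lambda)\leq\sum_jx_j^p(\lambda/b_j)^{p-1}\one_{\{\lambda<b_j\}},$$
and Lemma \ref{lem:lac} gives
\begin{equation}\label{eq:F}
[F^\pm]_{p,q}\leq C\|f^\pm\|_{L^{p,q}}\qquad(1<p<\infty,\ 0<q\leq\infty).
\end{equation}
When $p_\pm>1$, we denote by $b_j^\pm$, $x_j^\pm$ the sequences that Lemma \ref{lem:env} gives for $f^\pm\in L^{p_\pm,q_\pm}$, with a small $\delta>0$. If $a^+\leq\lambda<G(a^+,a^-)$, then $a^->\lambda$ and $G(a^+,a^-)=(a^+)^{1/d}(a^-)^{1/d'}$. Hence, if $p_->1$,
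\begin{equation}\label{eq:K1}
K\leq F^++K_1,\qquad K_1(\lambda)=\sum_jm_j\,k_\lambda(b_j^+)\one_{\{\lambda<g_j\}}\one_{\{\lambda<b_j^-\}},\qquad g_j=(b_j^+)^{1/d}(b_j^-)^{1/d'}.
\end{equation}

\emph{Case} (a). We know that $\sigma\in L^1$.

\emph{Case} (b). If $X^+=X^-$, use $K\leq F^++F^-$ and \eqref{eq:F}. If $1<p_+<d'$, then, whatever $\nu$ is,
$$\lambda^{p_+-1}K(\lambda)\leq\sum_jm_j\lambda^{p_+-1}k_\lambda(b_j^+)=\sum_j(x_j^+)^{p_+}\min\Big\{\Big(\frac\lambda{b_j^+}\Big)^{p_+-1},\Big(\frac{b_j^+}\lambda\Big)^{d'-p_+}\Big\},$$
and Lemma \ref{lem:lac} gives $\sigma\in X^+$.

\emph{Case} (c). If $p_-=\infty$, then \eqref{eq:mixed} follows from Proposition \ref{prop:bounded}. Let $p_-<\infty$. We have $0<\theta<1$, $X^+\subset L^{r,s}$, and
$$\frac\theta{p_+'}=\frac1d,\qquad\frac{1-\theta}{p_-'}=\frac1{d'}-\frac1r.$$
In particular $d'<r<\infty$. For positive $m,a,b$ and $g=a^{1/d}b^{1/d'}$, these relations give
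\begin{equation}\label{eq:identity}
m\,a^{1/(d-1)}g^{r-d'}=\frac mb\,g^r=\Big[\big(m^{1/p_+}a^{1/p_+'}\big)^\theta\big(m^{1/p_-}b^{1/p_-'}\big)^{1-\theta}\Big]^r.
\end{equation}
Since $k_\lambda(b)\leq(b/\lambda)^{1/(d-1)}$, it follows that
$$\lambda^{r-1}K_1(\lambda)\leq\sum_j\big[(x_j^+)^\theta(x_j^-)^{1-\theta}\big]^r\Big(\frac\lambda{g_j}\Big)^{r-d'}\one_{\{\lambda<g_j\}}.$$
By \eqref{eq:growth}, and because $p_-<\infty$, the sequence $(g_j)$ is lacunary if $\delta$ is small enough. Lemma \ref{lem:lac} and H\"older's inequality give
$$[K_1]_{r,s}\leq C\big\|(x^+)^\theta(x^-)^{1-\theta}\big\|_{\ell^s}\leq C\|x^+\|_{\ell^{q_+}}^\theta\|x^-\|_{\ell^{q_-}}^{1-\theta}.$$
Together with \eqref{eq:K1} and \eqref{eq:F}, this proves \eqref{eq:mixed}.

\emph{Case} (d). It is enough to treat $Z=L^{d',q}$ with $q_+<q<q_-$. Write $1/q=\vartheta/q_++(1-\vartheta)/q_-$ with $0<\vartheta<1$. Here $(x_j^\pm)^{d'}=m_j(b_j^\pm)^{1/(d-1)}$. Since $k_\lambda(b)\leq(b/\lambda)^{\vartheta/(d-1)}$,
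$$\lambda^{d'-1}K_1(\lambda)\leq\sum_j\big[(x_j^+)^\vartheta(x_j^-)^{1-\vartheta}\big]^{d'}\Big(\frac\lambda{b_j^-}\Big)^{\frac{1-\vartheta}{d-1}}\one_{\{\lambda<b_j^-\}},$$
and we conclude as in case (c).

\emph{Case} (e). Here $X^+\subset L^{d'}$, and Proposition \ref{prop:weak} applies.

\emph{Case} (f). For $p<\bar p<d'$ we have $f^+\in L^{\bar p}$, so $\sigma\in L^{\bar p}\subset Z$ by the proof of case (b).
\end{proof}

\begin{proposition}\label{prop:nec}
The conditions in Theorem \ref{thm:lorentz} are necessary.
\end{proposition}

\begin{proof}
By Corollary \ref{cor:sym}(i), the inclusion $Z\supset X^+$ is always necessary. This settles case (b), and case (c) when $p_-=\infty$.

In the other cases we apply Proposition \ref{prop:cones} to sequences indexed by $j\geq j_0$. The integer $j_0$ is taken so large that $\sum_jm_j/\tau_j\leq c_0|\Omega|$, and that the properties stated below for large $j$ hold for all $j\geq j_0$. Write $\bar\sigma=\sigma/(c_0D)$. Since $|\{f^\pm>\lambda\}|=\sum_j(m_j/a_j^\pm)\one_{\{\lambda<a_j^\pm\}}$, Lemma \ref{lem:lac} shows that, for $1\leq\bar p<\infty$,
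\begin{equation}\label{eq:member}
f^\pm\in L^{\bar p,\bar q}\quad\mbox{if $(a_j^\pm)$ is lacunary and }\big(m_j^{1/\bar p}(a_j^\pm)^{1-1/\bar p}\big)_j\in\ell^{\bar q}.
\end{equation}

\emph{Case} (a). Take $m_j=1/(j\log^2j)$ and $\tau_j=2^j$. Choose $j_0<j_1<\cdots$ with $\sum_{j\geq j_n}m_j\leq2^{-n}$, and put $a_j^\pm=2^{j_{n+1}}$ for $j_n\leq j<j_{n+1}$. After grouping equal values, \eqref{eq:member} shows that $f^\pm\in L^{1,\bar q}$ for every $\bar q>0$. On the other hand, \eqref{eq:cones} gives $2^{j-1}|\{\bar\sigma>2^{j-1}\}|\geq m_j/4$. By \eqref{eq:lower}, $\sigma\notin L^{1,q}$ for every $q<1$.

From now on $\tau_j=a_j^+\leq a_j^-<\infty$, and $g_j=G(a_j^+,a_j^-)$. By \eqref{eq:cones} and \eqref{eq:V},
\begin{gather}
|\{\bar\sigma>g_j/2\}|\geq\frac{m_j}{2a_j^-},\label{eq:top}\\
\lambda^{d'}|\{\bar\sigma>\lambda\}|\geq\frac12\sum_{j:\ a_j^+\leq\lambda<g_j}y_j^{d'},\qquad\mbox{where }y_j=m_j^{1/d'}(a_j^+)^{1/d}.\label{eq:middle}
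\end{gather}
Note that the interval $[a_j^+,g_j)$ has measure $\frac1{d'}\log(a_j^-/a_j^+)$ with respect to $\mathrm{d}\lambda/\lambda$.

\emph{Case} (c), $p_-<\infty$. A Lorentz space that does not contain $L^{r,s}$ is contained in $L^{r,q}$ for some $q<s$. Fix such a $q$, and choose $\eta>1$ with $\eta q/s\leq1$. Take $m_j=2^{-j}$ and define $a_j^\pm$ by
$$m_j^{1/p_\pm}(a_j^\pm)^{1/p_\pm'}=j^{-\eta/q_\pm}.$$
For large $j$ we have $a_j^+\leq a_j^-$, and the sequences $(a_j^-)$ and $(g_j)$ are lacunary. So is $(a_j^+)$, unless $p_+=\infty$, in which case $a_j^+=1$. Hence $f^\pm\in X^\pm$. By \eqref{eq:identity}, $g_j(m_j/a_j^-)^{1/r}=j^{-\eta/s}$, and this sequence is not in $\ell^q$. By \eqref{eq:top} and \eqref{eq:lower}, $\sigma\notin L^{r,q}$.

\emph{Case} (d). Take $m_j=2^{-j^2}$ and $a_j^\pm=(j\log^2j)^{-d/q_\pm}m_j^{1-d}$. Then $f^\pm\in X^\pm$ by \eqref{eq:member}, and $y_j^{q_+}=1/(j\log^2j)$. For large $j$ the intervals $[a_j^+,g_j)$ are disjoint, and $\log(a_j^-/a_j^+)\geq d(1/q_+-1/q_-)\log j$. By \eqref{eq:middle},
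$$\|\bar\sigma\|_{L^{d',q_+}}^{q_+}\geq c\sum_j\frac1{j\log j}=\infty.$$

\emph{Case} (e). We need an example with $\sigma\notin L^{d',q}$ for every $q<\infty$. By \eqref{eq:middle}, it suffices that
\begin{equation}\label{eq:unb}
\sup_j\,y_j^q\log(a_j^-/a_j^+)=\infty\qquad\mbox{for every }q<\infty.
\end{equation}
If $p_+>d'$ and $p_-=1$, take $m_j=2^{-j}$, $a_j^+=1$ and $a_j^-=\exp(2^{j^2})$. Then $f^+$ is bounded, $f^-\in X^-$ by \eqref{eq:member}, and \eqref{eq:unb} holds.

If $p_+=d'>p_-$, fix $\bar p\in(p_-,d')$ and put $\zeta=1/(\bar p-1)>d-1$. We prescribe $m_j$ and $y_j$, and set
\begin{equation}\label{eq:crit}
a_j^+=y_j^d\,m_j^{1-d},\qquad a_j^-=m_j^{-\zeta}.
\end{equation}
Take $m_j=2^{-2^j}$ and $y_j=j^{-2/q_+}$. By \eqref{eq:member}, $f^+\in X^+$ and $f^-\in L^{\bar p,\infty}\subset X^-$. Moreover $\log(a_j^-/a_j^+)\geq(\zeta-d+1)2^j\log2$, so \eqref{eq:unb} holds.

\emph{Case} (f). Use \eqref{eq:crit} again, now with $m_j=2^{-j}$ and $y_j=j^{-\eta}$, where $1/q_+<\eta<1/d'$. As before, $f^\pm\in X^\pm$. We have $a_j^+\leq2^{(d-1)j}$ and $g_j=y_j2^{(d-1)(1+\zeta)j/d}$. Fix $\rho$ with $1<\rho<(1+\zeta)/d$. Then $g_j>2^{(d-1)\rho j}$ for large $j$. For $\lambda=2^{(d-1)n}$ and $n$ large, \eqref{eq:middle} gives
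$$\lambda^{d'}|\{\bar\sigma>\lambda\}|\geq\frac12\sum_{n/\rho\leq j\leq n}j^{-\eta d'}\geq c\,n^{1-\eta d'}\longrightarrow\infty.$$
Hence $\sigma\notin L^{d',\infty}$.
\end{proof}

\begin{remark}
Other scales can be treated in the same way. Let $\exp L^k$ be the class of those $f$ for which $\exp(|f/C|^k)$ is integrable for some $C>0$. If $f^\pm\in\exp L^{k_\pm}$ with $k_+\geq k_->0$, then
$$\sigma\in\exp L^k,\qquad\frac1k=\frac1{d\,k_+}+\frac1{d'k_-}.$$
Indeed, with constants depending on $f^\pm$, we have $a^\pm(m)\leq C\log^{1/k_\pm}(eM/m)$. Hence $K(\lambda)\leq|\{G(a^+,a^-)>\lambda\}|\leq eMe^{-(\lambda/C)^k}$, and \eqref{eq:distr} applies. The choice $m_j=2^{-j}$, $a_j^\pm=j^{1/k_\pm}$ in \eqref{eq:top} shows that $k$ cannot be increased.
\end{remark}

\section{Appendix: Lorentz spaces and lacunary sequences}\label{sec:app}

The decreasing rearrangement of $f$ is $f^*(t)=\inf\{\lambda\geq0:|\{|f|>\lambda\}|\leq t\}$. For $p<\infty$ and $0<q\leq\infty$, the space $L^{p,q}(\Omega)$ is defined by the finiteness of
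$$\|f\|_{L^{p,q}}=\big\|t^{1/p}f^*(t)\big\|_{L^q(\mathrm{d}t/t)}=p^{1/q}\big\|\lambda\,|\{|f|>\lambda\}|^{1/p}\big\|_{L^q(\mathrm{d}\lambda/\lambda)},$$
and $L^{\infty,\infty}=L^\infty$ (see \cite{BS}). The exponents allowed in Theorem \ref{thm:lorentz} are
$$p=1,\ 0<q\leq1;\qquad1<p<\infty,\ 0<q\leq\infty;\qquad p=q=\infty.$$
For these, $L^{p,q}(\Omega)\subset L^{\bar p,\bar q}(\Omega)$ if and only if $p>\bar p$, or $p=\bar p$ and $q\leq\bar q$. We have $t^{1/p}f^{**}(t)\leq\sum_{k\geq1}2^{-k/p'}(2^{-k}t)^{1/p}f^*(2^{-k}t)$. For $1<p<\infty$ and every $q>0$, this gives the classical inequality
\begin{equation}\label{eq:hardy}
\big\|t^{1/p}f^{**}(t)\big\|_{L^q(\mathrm{d}t/t)}\leq C\|f\|_{L^{p,q}}.
\end{equation}
A positive sequence $(\lambda_j)$ is \emph{lacunary} if $\lambda_{j+1}\geq\Lambda\lambda_j$ for all $j$ and some $\Lambda>1$.

\begin{lemma}\label{lem:lac}
Let $(\lambda_j)$ be lacunary, $1\leq p<\infty$, $0<q\leq\infty$, $\varepsilon>0$ and $\psi(t)=\min\{t,1/t\}$. For every non-negative sequence $x=(x_j)$ and every measurable $f$,
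\begin{gather}
\Big\|\Big(\sum_jx_j^p\,\psi(\lambda/\lambda_j)^\varepsilon\Big)^{1/p}\Big\|_{L^q(\mathrm{d}\lambda/\lambda)}\leq C\|x\|_{\ell^q},\label{eq:upper}\\
\big\|\big(\lambda_j|\{|f|>\lambda_j\}|^{1/p}\big)_j\big\|_{\ell^q}\leq C\|f\|_{L^{p,q}},\label{eq:lower}
\end{gather}
where $C$ depends only on $p,q,\varepsilon,\Lambda$.
\end{lemma}

\begin{proof}
By lacunarity, $\sum_j\psi(\lambda/\lambda_j)^{\varepsilon/2}\leq C$ for all $\lambda$. So the function in \eqref{eq:upper} is at most $C\sup_jx_j\psi(\lambda/\lambda_j)^{\varepsilon/(2p)}$. This settles $q=\infty$. For $q<\infty$, bound the $q$-th power of the supremum by the sum of the $q$-th powers, and integrate. For \eqref{eq:lower}, note that the intervals $(\lambda_j/\Lambda,\lambda_j)$ are disjoint, and that on the $j$-th one $\lambda|\{|f|>\lambda\}|^{1/p}\geq\Lambda^{-1}\lambda_j|\{|f|>\lambda_j\}|^{1/p}$.
\end{proof}

The last lemma expresses Lorentz summability in the mass variable. It uses the familiar device of replacing a sequence by a slowly varying majorant.

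\begin{lemma}\label{lem:env}
Let $f\geq0$ belong to $L^{p,q}(\Omega)$, $1<p\leq\infty$, and have mass $M>0$. Let $a$ be its rearrangement with respect to mass, as in \eqref{eq:profiles}. Let $m_j=2^{-j}M$ for $j\geq1$, and let $\delta>0$. Then there are numbers $b_j\geq a(m_j)$ such that $x_j=m_j^{1/p}b_j^{1/p'}$ satisfies $\|x\|_{\ell^q}\leq C(p,q,\delta)\|f\|_{L^{p,q}}$, and
\begin{equation}\label{eq:growth}
b_{j+1}\geq2^{p'(1/p-\delta)}\,b_j.
\end{equation}
In particular, $(b_j)$ is lacunary if $\delta<1/p$.
\end{lemma}

\begin{proof}
If $p=\infty$, take $b_j=\|f\|_{L^\infty}$. Otherwise, define $t_j$ by $\int_0^{t_j}f^*=m_j$. Since $f^*$ is non-increasing, $t_{j+1}\leq t_j/2$. The set $\{f>f^*(t_j)\}$ has measure at most $t_j$, so it carries mass at most $m_j$. Hence $a(m_j)\leq f^*(t_j)\leq f^{**}(t_j)$, and
$$z_j:=m_j^{1/p}a(m_j)^{1/p'}\leq t_j^{1/p}f^{**}(t_j)\leq2^{1/p}\,t^{1/p}f^{**}(t)\qquad\mbox{for }t\in(t_j/2,t_j).$$
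These intervals are disjoint, so \eqref{eq:hardy} gives $\|z\|_{\ell^q}\leq C\|f\|_{L^{p,q}}$. Put $x_j=\sup_{i\geq1}2^{-\delta|i-j|}z_i$. Then $x_j\geq z_j$, $x_{j+1}\geq2^{-\delta}x_j$ and $\|x\|_{\ell^q}\leq C\|z\|_{\ell^q}$. The numbers $b_j=(x_jm_j^{-1/p})^{p'}$ have the required properties.
\end{proof}

\end{document}
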